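# A Planck Law for the Order of Subharmonics in Current-Mode Control in the Limit of Strong Ringing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensor interference can make the static mapping of current-mode control discontinuous. The loop then produces subharmonics whose order has been regarded as unpredictable. This article finds the distribution of that order in the limit of strong ringing, for the constant-slope model with interference that repeats every switching cycle.

Suppose the ringing is periodic, with one nondegenerate highest crest per period, and the converter uses constant off-time, constant on-time, or fixed frequency with at least deadbeat slope compensation. Then all but a vanishing fraction of operating points have one globally attracting subharmonic. Its order, multiplied by an explicit damping rate, has the limiting density $(6/\pi^2)\,u/(e^u-1)$. The same law holds for irregular ringing at any loop gain, near operating points where the limiting piecewise translation has finite type and rationally independent parameters. Both results follow from a width formula for the period-adding windows of weakly dissipative two-branch maps, which need not be injective or contracting.

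## I. Introduction

Ringing on the current sensor limits the switching frequency of peak and valley current-mode control. Cui and Avestruz showed that a nonmonotonic sensed ramp makes the static current mapping discontinuous [1]. They gave conditions under which slope compensation, low-pass filtering, or comparator overdrive delay restores a stable steady state [2], [3]. Without enough conditioning, their prototype ran at multiples of one fifth of the switching frequency. Their theory does not describe this behavior, and they regard the unknown subharmonic frequencies as an obstacle to designing an output filter [1].

This article asks which subharmonics occur and how often. The ordering of the periodic windows of increasing maps with a gap is classical [4]–[6], and typical piecewise contractions are asymptotically periodic [7]. These results do not give the widths of the windows. Exact widths are known for affine branches [8]–[11], and for two such branches the law below is a routine limit of the known formula. The current loop is not affine, however. Grazing of a crest creates a square-root singularity, as in other threshold systems [12], and the map is neither injective nor contracting.

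We prove that, as the crests become sharp, the widths depend on the nonlinearity through a single damping rate $\gamma$. The window with rotation number $p/q$ has width $\gamma^2/(e^{q\gamma}-1)$, up to errors whose sum over all windows tends to zero.

Section II states this result and applies it to two classes of ringing. Periodic ringing is treated under a gain condition that constant off-time and constant on-time converters always meet. Irregular ringing is treated at any gain, under finite-type and independence conditions. Section III compares the three conditioning methods when they are too weak to remove the discontinuity. Section IV summarizes the results and their limits. The proofs are in the appendices.

## II. Subharmonics of a Discontinuous Current Mapping

### A. Model of the Current Control Loop

We use the model of [1], [2], with constant rising and falling slopes $m_1,m_2$ and compensation slope $m_s\ge0$. Put $\bar m=m_1+m_s$. Let $x[n]$ be the inductor current minus the command at the start of cycle $n$. The comparator input is $x[n]+\bar m t+w(t)$, with the same interference $w$ in every cycle.

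An ideal comparator latches when this input first reaches zero. A comparator with overdrive delay integrates the input, with the integrator clamped at zero from below, and latches when the integral reaches $\theta$. We write $\theta=0$ for the ideal comparator. The on time $T(x)$ is nonincreasing in $x$, and

$$x[n+1]=x[n]+M\big(T(x[n])-T_{\rm on}\big).\tag{1}$$

For constant off-time control, $M=m_1$ and $T_{\rm on}=m_2T_{\rm off}/m_1$. For fixed-frequency control with period $T_s$, $M=m_1+m_2$ and $T_{\rm on}=m_2T_s/M$. Valley control, including constant on-time control, follows by symmetry. We call $T_{\rm on}$ the *operating point* and vary it with the slopes held fixed.

Suppose $T$ jumps from $t_2$ down to $t_1$ at $x=c$. No period-one steady state exists when $t_1<T_{\rm on}<t_2$. In the variables

$$y=\frac{x-c}{M(t_2-t_1)},\qquad \alpha=\frac{t_2-T_{\rm on}}{t_2-t_1},$$

the loop becomes

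$$f_\alpha(y)=y+\alpha-\mathbf 1[y\ge0]-\phi_\alpha(y),\qquad \phi_\alpha(0)=0.\tag{2}$$

The function $\phi_\alpha$ records how the trigger instant moves along a crest. It is small when the crests are sharp.

### B. Windows Generated by One Jump

**Definition 1.** Fix $K\ge1$ and $0\le\beta<1$. The family (2), with $\alpha\in[0,1]$, is *$\epsilon$-dissipative* if each $\phi_\alpha$ is continuous on $[-1,1]$, is $C^1$ on $(-1,0)\cup(0,1)$, and satisfies

$$\phi_\alpha'(y)\ge \frac{\epsilon}{K},\qquad \phi_\alpha'(y)+\operatorname*{Var}_{[y,\lceil y\rceil)}\phi_\alpha'\le K\epsilon\{y\}^{-\beta},\qquad |\phi_\alpha-\phi_{\alpha'}|\le K\epsilon|\alpha-\alpha'|.\tag{3}$$

Here $\{y\}$ is the fractional part and Var is total variation. The *damping rate* is

$$\gamma(\alpha)=\phi_\alpha(\alpha)-\phi_\alpha(\alpha-1).$$

The damping rate lies between two fixed multiples of $\epsilon$. A smooth crest gives $\beta=1/2$, and the slope of $f_\alpha$ then tends to $-\infty$ as $y\downarrow0$. Theorem 1 shows that this singularity does not affect the windows to leading order.

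**Theorem 1.** There are $C,\epsilon_0>0$, depending only on $K$ and $\beta$, with the following property. For every $\epsilon$-dissipative family with $\epsilon<\epsilon_0$, there are disjoint, possibly empty intervals $I_{p/q}\subset(0,1)$, indexed by the reduced fractions in $(0,1)$, such that:

1. If $\alpha\in I_{p/q}$, then $|\alpha-p/q|\le C\epsilon$, and every orbit from $[-1,1]$ converges to the same exponentially stable cycle. This cycle has least period $q$ and has $p$ positive points.
2. With $W(p/q)=\gamma(p/q)^2/(e^{q\gamma(p/q)}-1)$,

$$\sum_{p/q}\Big||I_{p/q}|-W(p/q)\Big|+\Big|[0,1]\setminus\bigcup_{p/q}I_{p/q}\Big|\le C\,\epsilon^{\frac{1-\beta}{1+\beta}}\ln^2\frac1\epsilon.\tag{4}$$

The proof is in Appendix A. We call $q$ the *order* of the subharmonic. Its Floquet multiplier $\mu$ is the product of the slopes of the map around the cycle.

**Corollary 1.** Let $\alpha$ be uniform on $[0,1]$, and let $\epsilon\to0$ with $K,\beta$ fixed. Then $(\alpha,q\gamma(\alpha))$ converges in distribution to a pair of independent variables. The second has the density

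$$\Pi(u)=\frac{6}{\pi^2}\,\frac{u}{e^u-1},\qquad u>0.\tag{5}$$

Moreover, $-\ln\mu/(q\gamma(\alpha))\to1$ in probability.

The proof is in Appendix B. Formula (5) is the one-dimensional Planck distribution, with mean $12\zeta(3)/\pi^2\approx1.46$. In the limit, more than 99% of operating points have order below $6.1/\gamma$. The limiting distribution of $\mu$ contains no parameter of the converter or the interference.

### C. Periodic Ringing

Let $w(t)=Aw_0(t/P)$. Here $w_0$ is a fixed $C^2$ function of period one, with one global maximum per period, at which $w_0''<0$. Define

$$\epsilon=\sqrt{\frac{2\bar m}{P\,|w''(\text{crest})|}}.$$

For a sinusoid of amplitude $A$ and angular frequency $\omega$, this is $\epsilon=\sqrt{\bar m/(\pi A\omega)}$. We compute $T$ from the periodic waveform and clip it at the on-time limits. These limits are assumed to lie at least two ringing periods outside the range of $T_{\rm on}$.

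For $\xi,r\ge0$, put $B=\sqrt{\xi^2+r}$ and define $G(r)=\xi-s$, where $s\in[-B,B]$ solves

$$\int_{-B}^{s}(B^2-z^2)\,dz=\tfrac43\xi^3.\tag{6}$$

For $\xi=0$, this gives $G(r)=\sqrt r$.

**Theorem 2.** Fix $g=M/\bar m\in(0,1]$ and $\xi\ge0$, and let $\theta=\frac43\xi^3\epsilon\bar mP^2$. Let $T_{\rm on}$ be uniform over one ringing period. As $\epsilon\to0$:

1. A period-one steady state exists with probability $(G(1)+o(1))\epsilon$.
2. With probability $1-O(\epsilon^{1/3}\ln^2(1/\epsilon))$, one exponentially stable subharmonic attracts every initial current.
3. The windows satisfy (4) with $\beta=1/2$. Both $q\gamma$ and $-\ln\mu$ have the limiting density (5), where

$$\gamma(\alpha)=\epsilon\,\big[G(g\alpha)+G(1)-G(1-g+g\alpha)+o(1)\big].\tag{7}$$

The proof is in Appendix C. The condition $g\le1$ always holds for constant off-time control. For fixed-frequency control it means $m_s\ge m_2$.

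High orders do not imply a large low-frequency ripple on average. The next result uses the link between quantized feedback and circle rotations that is familiar from sigma-delta modulation [13].

**Corollary 2.** Under the assumptions of Theorem 2, fix $0<\nu<1/2$. The ac power of the steady-state sequence $x[n]$ below $\nu$ times the switching frequency, averaged over the operating points in part 2, is $(MP)^2(\nu/6+o(1))$.

The averaged spectrum is therefore asymptotically white. Its level is set by the ringing period and does not grow with the ringing amplitude.

### D. Irregular Ringing

Crests of unequal heights and spacings are described by the comparator input

$$x+H(t)-\epsilon^{-2}U(t)\tag{8}$$

on a compact time interval. Here $H$ and $U\ge0$ are fixed $C^2$ functions. The *crests* $\tau_i$ are the zeros of $U$. They are finitely many and interior, with $U''(\tau_i)>0$. We take $\theta=\epsilon\vartheta$ with $\vartheta\ge0$ fixed.

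As $\epsilon\to0$, the level of $x$ at which crest $i$ can fire tends to a limit $c_i$ (Lemma 1 in Appendix C). For an ideal comparator, $c_i=-H(\tau_i)$. At an operating point $T_0$, the loop tends to the piecewise translation

$$F(x)=x+v_i,\qquad v_i=M(\tau_i-T_0),$$

where $i$ is the earliest crest with $c_i\le x$. Its orbits can involve many crests.

**Theorem 3.** Let $M>0$ be arbitrary. Assume that:

1. The numbers $c_i$ and $v_i$, taken together, are linearly independent over $\mathbb Q$.
2. The interior of a bounded interval $Z=[z_0,z_1)$ contains the closure of $F(Z)$. Here $z_0>\min c_i$, and neither endpoint is one of the $c_i$.
3. $F$ has *finite type*: $F^{N+1}(Z)=F^N(Z)$ for some $N$.

Then there are an integer $k\ge1$ and an interval around $T_0$, both independent of $\epsilon$, such that the following holds for $T_{\rm on}$ uniform in that interval. With probability $1-O(\epsilon^{1/3}\ln^2(1/\epsilon))$, the loop has exactly $k$ cycles in $Z$. They are exponentially stable, and every orbit from $Z$ converges to one of them. For each cycle, $-\ln\mu$ has the limiting density (5). So does its order multiplied by the rate (21), which is of size $\epsilon$.

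The proof is in Appendix D. Finite type holds on an open dense set of parameters for any number of branches [14], and almost everywhere for three branches [15]. Boshernitzan and Kornfeld conjectured that it holds almost everywhere in general [16].

## III. Comparing the Three Conditioning Methods

Table I evaluates Theorem 2 for constant off-time control and sinusoidal ringing. We write $\epsilon_1=\sqrt{m_1/(\pi A\omega)}$.

**Table I. Leading terms as $\epsilon_1\to0$, with $g$, $\omega\tau$ and $\xi$ fixed**

| Method | Probability that period one exists | Damping rate $\gamma$ |
|---|---|---|
| Latching only | $\epsilon_1$ | $\epsilon_1$ |
| Slope compensation | $\epsilon_1/\sqrt g$ | $\epsilon_1\Big[\sqrt\alpha+\dfrac{\sqrt g\,(1-\alpha)}{1+\sqrt{1-g+g\alpha}}\Big]$ |
| Low-pass filter | $\epsilon_1(1+\omega^2\tau^2)^{1/4}$ | $\epsilon_1(1+\omega^2\tau^2)^{1/4}$ |
| Overdrive delay | $\epsilon_1G(1)$ | $\epsilon_1G(1)$ |

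### A. Slope Compensation

Increasing $m_s$ decreases $g$. This widens the range in which period one exists, but it lowers $\gamma$. Insufficient slope compensation therefore raises the typical order of the remaining subharmonics.

### B. Low-Pass Filter Conditioning

This row assumes a first-order filter with time constant $\tau$ and neglects its start-up transient. The filter then offsets the ramp and divides the ringing amplitude by $\sqrt{1+\omega^2\tau^2}$, so Theorem 2 applies to its output. The typical order falls only as the square root of the attenuation.

### C. Comparator-Overdrive-Delay Conditioning

Put $\chi=G(1)$ and $d=\sqrt{\xi^2+1}-\xi$. Equation (6) becomes

$$\chi-\chi^3/3+\xi(\chi^2-2)=d/2+d^3/6,\qquad 0<\chi\le1/d.$$

The left side increases on this range. If $1/d>\sqrt2$, the right side is below $7/(12\sqrt2)$, while the left side equals the larger value $\sqrt2/3$ at $\chi=\sqrt2$. Hence $\chi\le\sqrt2$ in all cases. In this regime the integrator empties between crests, and overdrive delay lowers the typical order by a factor of at most $\sqrt2$.

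## IV. Conclusion

In the limit of strong ringing, and under the assumptions of Theorem 2 or Theorem 3, the order of the subharmonic follows the Planck law (5). The waveform, the loop gain and the conditioning method affect only its scale.

The results are asymptotic, and the constants have not been optimized. They do not describe the exceptional operating points, random noise, or output-voltage dynamics. Equally spaced crests can fall outside both theorems, for example when $g>1$. For them we obtain the law only on attractors that use two adjacent crests, as noted at the end of Appendix D.

## Appendix A: Proof of Theorem 1

Constants depend only on $K$ and $\beta$, and $\epsilon$ is small. Put

$$\delta=\epsilon^{(1-\beta)/(1+\beta)},\qquad \eta=\epsilon\delta,$$

so that $\epsilon\eta^{-\beta}=\delta\ge\epsilon$.

**Step 1: Regularization.** By (3), $|\phi_\alpha(y)|\le C\epsilon|y|$ for $y<0$. Also $\phi_\alpha(\eta)\le C\delta\eta$, and $\phi_\alpha'\le K\delta$ on $[\eta,1)$. Hence

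$$\begin{aligned}y+\alpha\le f_\alpha(y)&<\alpha &&(y<0),\\ \alpha-1-\eta\le f_\alpha(y)&\le y-(1-\alpha)&&(y\ge0).\end{aligned}\tag{9}$$

Let $\psi_\alpha$ be the continuous function that equals $\phi_\alpha$ on $[-1+\eta,0]\cup[\eta,1]$, is affine on $[0,\eta]$, and has slope $\epsilon$ outside $[-1+\eta,1]$. For $\alpha\notin[0,1]$, use the function at the nearest endpoint. Then

$$\epsilon/K\le\psi_\alpha'\le C\delta,\qquad \operatorname{Var}_{\mathbb R}\psi_\alpha'\le C\delta,\qquad \sup_{[-1,1]}|\psi_\alpha-\phi_\alpha|\le C\delta\eta.$$

The last bound of (3) still holds for $\psi_\alpha$. Write $\Psi_\alpha(y)=y-\psi_\alpha(y)$, so that $1/2\le\Psi_\alpha'\le\lambda:=1-\epsilon/K$.

**Step 2: A candidate cycle.** Fix $p/q$. On the indices $j=p-q,\dots,p-1$, define the cyclic permutation $\sigma j=j+p-q\mathbf 1[j\ge0]$. By the contraction principle, the system

$$h_{\sigma j}=\Psi_\alpha(h_j)+\alpha-\mathbf 1[j\ge0]\tag{10}$$

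has a unique solution $h_j(\alpha)$ for each real $\alpha$.

For $\alpha'<\alpha$, the differences $\Delta_j=h_j(\alpha)-h_j(\alpha')$ satisfy

$$\Delta_{\sigma j}=e^{-b_j}\Delta_j+(\alpha-\alpha')(1+O(\epsilon)),\tag{11}$$

where $e^{-b_j}$ is the mean of $\Psi_\alpha'$ between $h_j(\alpha')$ and $h_j(\alpha)$. Iterating backward gives $1/2\le\Delta_j/(\alpha-\alpha')\le C/\epsilon$. Thus each $h_j$ is an increasing homeomorphism of $\mathbb R$.

Define the gaps $\ell_j=h_j-h_{j-1}$ for $j\ne p-q$, and $\ell_{p-q}=h_{p-q}+1-h_{p-1}$. They sum to one. For every $j\ne p-q$, including $j=0$, (10) gives

$$\ell_{\sigma j}=\Psi_\alpha(h_j)-\Psi_\alpha(h_{j-1})=e^{-a_j}\ell_j,\tag{12}$$

where $e^{-a_j}$ is the corresponding mean of $\Psi_\alpha'$.

Put $j_n=\sigma^n(p-q)$ and $L_n=\ell_{j_n}$ for $1\le n\le q$. Then $j_{q-1}=0$ and $j_q=p-q$. By (12), all $L_n$ have the same sign. They are therefore positive and decreasing, and $h_j$ increases with $j$. Summing (12) gives

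$$L_1-L_q=\psi_\alpha(h_{p-1})-\psi_\alpha(h_{p-q}).\tag{13}$$

Define $\alpha_-<\alpha_+$ by $h_0(\alpha_-)=0$ and $h_{-1}(\alpha_+)=0$. For $\alpha\in[\alpha_-,\alpha_+]$, (10) gives

$$\alpha-1\le h_{p-q}\le h_{-1}\le0\le h_0\le h_{p-1}\le\alpha.\tag{14}$$

Summing (10) now shows that $\alpha=p/q+O(\epsilon)$. The distances from $h_{p-q}$ to $\alpha-1$ and from $h_{p-1}$ to $\alpha$ add up to $L_q\le1/q$. Writing $\gamma=\gamma(p/q)$, we obtain from (13)

$$L_1-L_q=\gamma+O(\delta\epsilon+\delta/q).\tag{15}$$

**Step 3: Averaging around the cycle.** We use a discrete form of Koksma's inequality [17]. Let $\|\cdot\|$ denote distance to the nearest integer, and put

$$D=D(p/q)=1+\frac1{4q}\sum_{k=1}^{q-1}\frac1{\|k/q\|\,\|kp/q\|}.$$

Suppose a sequence $(z_j)$ has mean $\bar z$ and variation $V$. Summation by parts bounds its $k$th normalized Fourier coefficient by $V/(2q\|k/q\|)$. The map $\sigma$ adds $p$ modulo $q$, so summing geometric series gives

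$$\Big|\sum_{i=1}^n z_{\sigma^ij}-n\bar z\Big|\le VD\quad\text{for all }n,j.\tag{16}$$

We have $\sum_{k=1}^{q-1}\|k/q\|^{-1}\le2q(1+\ln q)$. For fixed $k$, the same bound holds for the sum of $\|kp/q\|^{-1}$ over $p$ coprime to $q$. Indeed, each nonzero multiple of $\gcd(k,q)$ modulo $q$ occurs at most $\gcd(k,q)$ times. Hence

$$\sum_pD(p/q)\le2q(1+\ln q)^2.\tag{17}$$

**Step 4: Width of the window.** Put $E=\delta(D+1/(q\epsilon))$, and suppose for now that $E$ is below a small fixed constant. Fix $\alpha\in(\alpha_-,\alpha_+]$, take $\alpha'=\alpha_-$ in (11), and set $a_{p-q}=a_{p-q+1}$.

Each of $e^{-a_j}$ and $e^{-b_j}$ has the form $\int_0^1\Psi_\alpha'(z_j(s))\,ds$ with $z_j(s)$ nondecreasing in $j$. So $(a_j)$ and $(b_j)$ have variation $O(\delta)$. Their values lie in $[\epsilon/K,C\delta]$.

By (12) and (16), $L_n=L_1e^{-(n-1)\bar a+O(E)}$. Since the gaps sum to one,

$$L_1(1-e^{-q\bar a})=\bar a\,e^{O(E)}.$$

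We also have exactly $L_1-L_q=L_1(1-e^{-q\bar a+a_{p-q}})$. Since $1-e^{-u}$ is concave and $a_{p-q}/(q\bar a)=O(E)$, it follows that $L_1-L_q=\bar a\,e^{O(E)}$. Comparison with (15) gives $\bar a=\gamma e^{O(E)}$. Therefore

$$\ell_0=L_{q-1}=\frac{\gamma}{e^{q\gamma}-1}\,e^{O((1+q\epsilon)E)},\tag{18}$$

where we used $0\le d\ln(e^u-1)/d\ln u\le1+u$.

To estimate $\bar b$, put $d_j=h_j(\alpha_-)-h_{j-1}(\alpha)$ for $j\ne p-q$. Then $d_0\ge0$, and for $j\ne0,p-q$,

$$d_{\sigma j}=\Psi_\alpha(h_j(\alpha_-))-\Psi_\alpha(h_{j-1}(\alpha))-(\alpha-\alpha_-)(1+O(\epsilon)).$$

Thus $d_{\sigma j}\ge0$ implies $d_j\ge0$, and backward induction gives $d_j\ge0$ throughout. The interval defining $b_j$ therefore lies inside the interval defining $a_j$. The latter intervals do not overlap, so $\sum_j|a_j-b_j|\le C\delta$ and $\bar b=\gamma e^{O(E)}$.

Iterating (11) and using (16), we find

$$h_0(\alpha)=(\alpha-\alpha_-)e^{O(E)}\sum_{n\ge0}e^{-n\bar b}=\frac{\alpha-\alpha_-}{\gamma}\,e^{O(E)}.\tag{19}$$

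At $\alpha_+$ we have $h_0=\ell_0$. Hence $\alpha_+-\alpha_-=W(p/q)\,e^{O((1+q\epsilon)E)}$.

Define
$$I_{p/q}=\{\alpha:h_0(\alpha)\ge2\eta,\ h_{-1}(\alpha)<0\}$$
when $E$ is below the chosen constant, and $I_{p/q}=\emptyset$ otherwise. By (19), the requirement $h_0\ge2\eta$ removes a length of at most $C\epsilon\eta$. For $C$ large enough, both cases give

$$|I_{p/q}|\ge W(p/q)\big(1-C(1+q\epsilon)E\big)-C\epsilon\eta.\tag{20}$$

**Step 5: Attraction for the original map.** Let $\alpha\in I_{p/q}$ and $f=f_\alpha$. By (14), $2\eta\le\alpha<1$, and $\psi_\alpha=\phi_\alpha$ near every $h_j$. The $h_j$ therefore form a cycle of $f$ with least period $q$ and $p$ positive points. By (9), every orbit enters $[\alpha-1-\eta,\alpha]$.

Split this interval into

$$S_j=[h_{j-1},h_j]\quad(j\ne p-q),\qquad B_-=[\alpha-1-\eta,h_{p-q}],\qquad B_+=[h_{p-1},\alpha].$$

On every piece except $S_0$, $f$ is increasing and $\lambda$-Lipschitz. We have $f(S_j)=S_{\sigma j}$ for $j\ne0$. Furthermore,

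$$f(\alpha-1-\eta)-f(\alpha)=\phi_\alpha(\alpha)-\phi_\alpha(\alpha-1-\eta)-\eta>0.$$

Hence both $f(B_-)$ and $f(B_+)$ lie in $[f(h_{p-1}),f(h_{p-q})]=S_{j_1}$. Every orbit consequently reaches $S_0$.

For $y\in[0,h_0]$, we claim that

$$0\le f(h_0)-f(y)\le\lambda(h_0-y).$$

The upper bound follows from (3). The lower bound holds for $y\ge\eta$ by monotonicity. For $y<\eta$, it holds because $y-\phi_\alpha(y)\le\eta\le\Psi_\alpha(h_0)$.

The next $q$ iterates of $y$ thus lie in $B_-,S_{j_1},\dots,S_{j_{q-1}}=S_0$, and

$$0\le h_0-f^q(y)\le\lambda^q(h_0-y).$$

In the same way, points of $[h_{-1},0)$ pass through $B_+$ and converge to $h_{-1}$ under $f^q$. This proves part 1. The intervals $I_{p/q}$ are disjoint because the attractor is unique.

**Step 6: Summation.** Put $R_n(\alpha)=\gamma(\alpha)^2e^{-n\gamma(\alpha)}$. Expanding $W$ as a geometric series converts reduced fractions into all fractions:

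$$\sum_{p/q}W(p/q)=\sum_{n\ge1}\sum_{k=1}^{n-1}R_n(k/n).$$

By (3), $\operatorname{Var}\gamma\le C\epsilon$. The inner sum therefore differs from $n\int_0^1R_n$ by at most $C\epsilon^2(1+n\epsilon)e^{-n\epsilon/K}$. Since $\sum_nn\gamma^2e^{-n\gamma}=1+O(\gamma^2)$, we get $\sum W=1+O(\epsilon)$.

We also have $W(p/q)\le C(\epsilon/q)e^{-q\epsilon/(2K)}$. Denominators above $Q=4K\epsilon^{-1}\ln(1/\epsilon)$ thus contribute $O(\epsilon^2)$. By (17),

$$\sum_{q\le Q}\sum_p(1+q\epsilon)EW\le C\delta\sum_{q\le Q}(1+q\epsilon)e^{-q\epsilon/(2K)}\Big(\epsilon\ln^2\frac1\epsilon+\frac1q\Big)\le C\delta\ln^2\frac1\epsilon.$$

Finally, $Q^2\epsilon\eta\le C\delta\ln^2(1/\epsilon)$. So (20) gives

$$\sum_{p/q}\big(W(p/q)-|I_{p/q}|\big)_+\le C\delta\ln^2(1/\epsilon).$$

Together with $\sum|I_{p/q}|\le1$ and $\sum W=1+O(\epsilon)$, this proves (4). ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* By (3), the functions $\gamma/\epsilon$ are equicontinuous, bounded, and bounded away from zero. It suffices to work along a subsequence on which they converge uniformly.

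Let $\Theta$ be continuous with compact support in $(0,1)\times(0,\infty)$. By Theorem 1,

$$\mathbb E\,\Theta(\alpha,q\gamma(\alpha))=\sum_{p/q}W(p/q)\,\Theta\big(p/q,\,q\gamma(p/q)\big)+o(1).$$

This is a Riemann sum of mesh $\epsilon$ over coprime pairs, which have density $6/\pi^2$. Substituting $p=\alpha q$ and $u=q\gamma(\alpha)$ gives the limit $\iint\Theta(\alpha,u)\Pi(u)\,du\,d\alpha$. Since $\int\Pi=1$, convergence in distribution follows.

As in Step 4, $\sum_j|a_j+\ln\Psi_\alpha'(h_j)|\le C\delta$. Hence $-\ln\mu=q\gamma(p/q)e^{O(E)}$. Step 6 and (4) show that $E\to0$ in probability, and $\gamma(p/q)/\gamma(\alpha)\to1$ by equicontinuity. ∎

*Corollary 2.* On the cycle, $z[n]=y[n]-\alpha+1$ lies in $[0,1]$ and satisfies $z[n+1]=z[n]+\alpha+O(\epsilon)$ modulo one. For irrational $\alpha$, every limit of its empirical distribution on the circle is rotation invariant, hence uniform. Its autocovariance at lag $k$ therefore tends to

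$$\int_0^1\big(z-\tfrac12\big)\big(\{z+k\alpha\}-\tfrac12\big)\,dz.$$

The average over $\alpha$ is $1/12$ for $k=0$ and zero otherwise. By bounded convergence, the averaged spectral measure tends to $1/12$ times Lebesgue measure on $[-1/2,1/2]$. One unit of $y$ corresponds to a current $MP(1+o(1))$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 1.** Consider (8) with $\theta=\epsilon\vartheta$ and $x$ in a bounded set. For each crest $\tau$, there are levels $c_\epsilon\to c$ and times $\tau_\epsilon=\tau+O(\epsilon)$ with the following property. If no earlier crest has fired, this crest fires exactly when $x\ge c_\epsilon$, and it does so at time $\tau_\epsilon-\epsilon G_\epsilon(x-c_\epsilon)$. On bounded intervals, $G_\epsilon$ converges uniformly and

$$G_\epsilon(0)=0,\qquad C^{-1}\le G_\epsilon'(r)\le Cr^{-1/2},\qquad |G_\epsilon''(r)|\le Cr^{-3/2}.$$

If $U''(\tau)=2$ and $\vartheta=\frac43\xi^3$, the limit is the function $G$ of (6).

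*Proof.* The input is negative except within $O(\epsilon)$ of a crest. Between crests it has negative area of order $\epsilon^{-2}$, so the integrator empties.

Put $t=\tau+\epsilon s$ and absorb $H(\tau)$ into $x$. The input becomes $x-Y_\epsilon(s)$, where $Y_\epsilon\to\kappa s^2$ in $C^2$ on compact sets and $\kappa=U''(\tau)/2$. Let $X_\epsilon(s)$ be the value of $x$ that fires at $s$. For an ideal comparator, $X_\epsilon=Y_\epsilon$ to the left of its minimum.

For $\vartheta>0$, let $s_-(x)$ be the upward zero crossing of the input. Then $X_\epsilon$ solves

$$\int_{s_-(X)}^s\big(X-Y_\epsilon(z)\big)\,dz=\vartheta,\qquad\text{so}\qquad X_\epsilon'=-\frac{X_\epsilon-Y_\epsilon(s)}{s-s_-}.$$

The derivative of the integral with respect to $X$ is $s-s_->0$. The implicit function theorem therefore gives $X_\epsilon\to X_0$ in $C^2$. The limit has $X_0'<0$ before the grazing time $s_*=(3\vartheta/(4\kappa))^{1/3}$. At $s_*$, we have $s_-=-s_*$, $X_0'=0$ and $X_0''=\kappa$.

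In both cases, $X_\epsilon$ decreases to a uniformly nondegenerate minimum $c_\epsilon$ at a point $s_\epsilon$. On the decreasing side, $|X_\epsilon'|$ is comparable to $\sqrt{X_\epsilon-c_\epsilon}$, and $X_\epsilon''$ is bounded. Take $\tau_\epsilon=\tau+\epsilon s_\epsilon$, and let $G_\epsilon$ be the inverse of $z\mapsto X_\epsilon(s_\epsilon-z)-c_\epsilon$. The bounds follow by differentiating the inverse. Setting $\epsilon=0$ and $\kappa=1$ gives (6). ∎

To prove Theorem 2, measure time in units of $P$ and current in units of $\bar mP$, and absorb $\max w$ into $x$. The input has the form (8) with $H(t)=t$ and $U''=2$ at the crests. Before clipping, $T(x+1)=T(x)-1$.

By Lemma 1, the reachable on times have length $\epsilon G_\epsilon(1)$ per period. This proves part 1. The other on times form a jump of length $\Lambda=1-\epsilon G_\epsilon(1)$, for which (2) holds with

$$\phi(y)=\frac\epsilon\Lambda\begin{cases}G_\epsilon(g\Lambda y),&0\le y<1/(g\Lambda),\\ G_\epsilon(1+g\Lambda y)-G_\epsilon(1),&-1/(g\Lambda)\le y<0.\end{cases}$$

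Since $g\Lambda<1$, these two branches cover $[-1,1]$. Lemma 1 gives (3) with $\beta=1/2$, and it also gives (7).

The bounds (9) hold on both full branches. They extend to all real $y$ because $T$ is nonincreasing and

$$f_\alpha\big(y+1/(g\Lambda)\big)-f_\alpha(y)=(1/g-1)/\Lambda\ge0.$$

Clipping moves $T$ toward the jump without crossing it, so it preserves (9). For $\alpha\in I_{p/q}$, every orbit therefore enters $[-1,1]$. Theorem 1 and Corollary 1 complete the proof. ∎

## Appendix D: Proof of Theorem 3

We first reduce $F$ to circle rotations. This structure, and the matching property behind it, were established for stable interval translation maps by Drach, Staresinic and van Strien [14]. Steps 1 and 2 give a direct proof under our assumptions.

**Step 1: Matching.** The set $\Omega=F^N(Z)$ is a finite union of intervals $[a,b)$. The map $F$ sends $\Omega$ onto itself, so it is bijective there by a length count. Its left-continuous version $F_-$ is bijective on the corresponding union $\Omega_-$ of intervals $(a,b]$. By independence, no path that follows $F$ or $F_-$ at each step repeats a point or meets the discontinuities more than once.

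Let $c\in\Omega\cup\Omega_-$ be a discontinuity. By symmetry, assume $c\in\Omega$. The two sets differ in finitely many points, so $F^n(c)\in\Omega_-$ for some $n\ge1$.

Follow this point backward under $F_-$ in $\Omega_-$. If the path never met a discontinuity, it would also be a backward $F$-orbit, and its distant points would lie in $\Omega$. Injectivity would then force it through $c$, a contradiction. Hence $F^n(c)=F_-^m(c')$ for some $m$ and some discontinuity $c'$. Independence implies that $c'=c$, that $m=n$, and that the two paths use each branch equally often.

**Step 2: Rotations.** Define

$$\rho=\sum_{i=0}^{n-1}\Big(\mathbf 1_{[F^i(c),\infty)}-\mathbf 1_{[F_-^i(c),\infty)}\Big).$$

Pair the points of the two paths that use the same branch. This writes $\rho$ as a signed sum of indicators of intervals, each contained in one branch. It shows that $\rho=1$ near $c$ and that $\rho=0$ near every other discontinuity.

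The same representation shows that the push-forward $F_*\rho(x)=\sum_{F(z)=x}\rho(z)$ shifts $i$ by one. The terms $i=0$ and $i=n$ vanish, so $F_*\rho=\rho$. Hence $\rho$ is supported in $\Omega$, and $\rho\circ F=\rho$ there.

The set $\Omega_c=\{\rho=1\}$ is thus an invariant finite union of intervals whose closure contains no discontinuity except $c$. Let $J_c=[c-a,c+b)$, with $a,b>0$, be its maximal interval containing $c$. The two halves of $J_c$ are translated rigidly until they return to $J_c$, which they do by recurrence. Let their return times be $N_-$ and $N_+$. The return map is bijective and has no fixed point, so it exchanges the halves:

$$x\mapsto x+b\quad(x<c),\qquad x\mapsto x-a\quad(x\ge c).$$

This rotation is irrational because there are no periodic points.

Remove the orbits of all the $J_c$ from $\Omega$. What remains is an invariant finite union of intervals without discontinuities. If it were nonempty, $F$ would permute these intervals and have a periodic point. Hence every $F$-orbit from $Z$ reaches the interior of some $J_c$. Let $k$ be the number of intervals $J_c$.

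**Step 3: Perturbation.** Put $s=M(T_0-T_{\rm on})$. For small $s$ and $\epsilon$, the two sides of $c_\epsilon$ in a fixed small enlargement of $J_c$ keep their itineraries. Their intermediate iterates stay a fixed distance from all discontinuities.

Let $R$ be the resulting return map. By Lemma 1,

$$b_s:=R(c_\epsilon^-)-c_\epsilon=b+N_-s+O(\epsilon),\qquad a_s:=c_\epsilon-R(c_\epsilon)=a-N_+s+O(\epsilon),$$

where the errors are $O(\epsilon)$ in $C^1$ as functions of $s$. In the variables

$$y=\frac{x-c_\epsilon}{a_s+b_s},\qquad \alpha=\frac{b_s}{a_s+b_s},$$

$R$ has the form (2). The derivative $d\alpha/ds$ converges uniformly to a positive continuous function.

We check (3). The chain rule gives $\phi_\alpha'=M\epsilon G_\epsilon'\,\Xi+(1-\Xi)$. Here $G_\epsilon'$ belongs to the first step, and $\Xi\le1$ is the product of the later slopes. Both $1-\Xi$ and its variation are $O(\epsilon)$ on each branch. This gives the first two bounds with $\beta=1/2$.

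For the third bound, $\phi_\alpha(y)$ is $M\epsilon/(a_s+b_s)$ times a fixed finite sum of differences of the functions $G_\epsilon$ along the itinerary. The only term with a singular derivative is $G_\epsilon((a_s+b_s)y)$. Its $s$-derivative is $O(\sqrt y)$, so all terms have bounded $s$-derivatives.

Extend $\phi_\alpha$ to $[-1,1]$ with slope $\epsilon$, and hold it constant in $\alpha$ outside the range in use. By (9), the enlarged interval is invariant when $s$ and $\epsilon$ are small, so the extension does not affect its orbits. Theorem 1 and Corollary 1 now apply.

The resulting cycle has order $pN_++(q-p)N_-$. Since $p/q=\alpha+O(\epsilon)$, the rate in the theorem is

$$\frac{\gamma(\alpha)}{\alpha N_++(1-\alpha)N_-}.\tag{21}$$

The $k$ cycles are distinct. Each stays away from the other discontinuities and passes within a normalized distance $1/(q-1)$ of its own. Here $q$ is large, because $p/q$ is close to the irrational number $b/(a+b)$.

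**Step 4: Capture.** By assumption 2, $Z$ remains invariant for small $s$ and $\epsilon$. Suppose that, along a sequence $(s,\epsilon)\to0$, some orbits from $Z$ avoided all the enlarged intervals. A diagonal subsequence would converge to a path that follows $F$ or $F_-$ at each step. This path meets a discontinuity at most once, so its tail is an $F$-orbit. By Step 2, it reaches the interior of some $J_c$, a contradiction. Every orbit from $Z$ is therefore captured. A union bound over the $k$ return maps completes the proof. ∎

*Remark.* Suppose $F$ translates by $b>0$ to the left of a discontinuity $c$ and by $-a<0$ to its right. Suppose also that the firing levels are distinct and that $[c-a,c+b]$ contains no other discontinuity. Then Step 3 applies directly with $N_-=N_+=1$. The law (5) holds for orbits from that interval without the independence or finite-type assumptions.
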